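# Design Robust Fully Bayesian Estimation Under Informative Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fully Bayesian analysis of an informative sample rests on a joint model for the response and the sampling weight. The weight model is rarely credible, and existing methods that protect against its failure give up the likelihood. We show that this sacrifice is unnecessary. For an exponential family population model, a regular joint likelihood targets the true parameter under every design if and only if it is locally an exponential tilt in the weight. Among log-linear weight models, only the gamma distribution can have this property. We then construct, for a general smooth population model, a joint model whose ordinary posterior has nominal asymptotic coverage uniformly over all Poisson designs with bounded weights. The design need not be smooth, and the weight model need not be even approximately correct. This posterior is asymptotically at least as accurate as the pseudo posterior, uniformly over designs, and is semiparametrically efficient at each fixed design. The dimension of the model grows with the sample size, and we prove that no regular model of fixed dimension can be calibrated under every design in logistic regression.

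## 1. Introduction

An analyst of survey data typically has a population model $p_\theta(y\mid x)$, a sample, and one weight for each sampled unit. The analyst knows little about how the weights depend on the response. León-Novelo and Savitsky (2019), henceforth LS, proposed to model the response and the inclusion probability together and to condition on selection by Bayes rule. This gives a true likelihood for the observed data.

LS argue from simulations that the resulting posterior tolerates a wrong weight model, attains nominal coverage, and improves on the survey-weighted pseudo posterior. Their theory assumes that the joint model is correct. We ask whether any fully Bayesian model has these three properties under *every* relationship between weights and responses.

### 1.1 Review of Earlier Approaches

A first class of methods uses the likelihood of the sampled data (Pfeffermann et al., 1998; Bonnéry et al., 2018; LS). Its guarantees require a correct model for selection.

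A second class replaces the likelihood with a weighted criterion. The pseudo posterior of Savitsky and Toth (2016) needs no weight model, but its draws must be rescaled to obtain coverage (Williams and Savitsky, 2021). Yiu et al. (2020) use an empirical likelihood built from weighted moment conditions.

A third class uses a working weight model to improve an unbiased estimating equation (Kim and Skinner, 2013). Morikawa et al. (2025) derive the semiparametric efficiency bound and attain it in this way.

The closest work is Morikawa et al. (2026), who offer two procedures. One is a coherent posterior that can be biased when the weight model is wrong. The other is robust, calibrated and, with a cross-fitted weight regression, efficient. It bootstraps an estimating equation, however, and they emphasize that it does not come from a likelihood.

We obtain these guarantees from a likelihood and a proper prior alone. Section 2 characterizes the joint models that withstand every design and gives a closed form replacement for the model of LS. Section 3 contains the main result, on uniform coverage and efficiency, and shows that a fixed dimension does not suffice. Section 4 discusses limitations. Proofs are in the Supplementary Material.

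Several ingredients have precedents. Our tilt has the form of an information projection (Csiszár, 1975; Komunjer and Ragusa, 2016). Following a least favorable direction along a whole path is an idea used by van der Laan and Gruber (2016). Our characterization parallels that of Gourieroux et al. (1984) for likelihoods that estimate a conditional mean consistently. Norets (2015) obtains efficient posterior inference from a misspecified normal regression by modeling the variance flexibly.

## 2. Design Robust Likelihoods under Bayes Rule

The population consists of independent copies of $(x,y,w)$. The covariate has distribution $G$, and $y$ has density $p_\theta(y\mid x)>0$ with respect to $\mu$, where $\theta\in\mathbb R^d$. We assume throughout that $\theta$ is identified under $G$. The inclusion probability is proportional to $\pi=1/w$. We call the conditional distribution $K(dw\mid x,y)$ the *design*. A sampled unit has distribution

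$$Q(dx,dy,dw)\propto w^{-1}K(dw\mid x,y)\,p_\theta(y\mid x)\,\mu(dy)\,G(dx).\tag{1}$$

Let $\mathcal Q(\theta)$ be the set of these distributions as $K$ varies, and write $Qf=\int f\,dQ$. Equivalently, $Q\in\mathcal Q(\theta)$ when the $(x,y)$ marginal of $w\,dQ$ is proportional to $p_\theta\,d\mu\,dG$. In that case

$$E_Q\{wf(x,y)\mid x\}=c_Q(x)\,E_\theta\{f(x,y)\mid x\},\qquad c_Q(x)=E_Q(w\mid x).\tag{2}$$

A *joint model* has parameter $\psi=(\theta,\kappa)$ and specifies a positive density $k_\psi(w\mid x,y)$ with respect to a measure $\nu$. As in LS, the likelihood of a sampled unit is

$$q_\psi(y,w\mid x)=c_\psi(x)\,w^{-1}k_\psi(w\mid x,y)\,p_\theta(y\mid x),$$

where $c_\psi(x)$ normalizes. Thus a joint model is a family of positive conditional densities satisfying

$$\int w\,q_\psi(y,w\mid x)\,\nu(dw)=c_\psi(x)\,p_\theta(y\mid x).\tag{3}$$

Put $\ell_\psi=\log q_\psi$. We call $\psi$ a *best fit* to $Q$ if no $\psi'$ has $Q(\ell_{\psi'}-\ell_\psi)>0$, the expectation being taken first given $x$. Misspecified posteriors concentrate at best fits under standard conditions (Kleijn and van der Vaart, 2012). The model is *design robust* if, for all $\theta_0$ and all $Q\in\mathcal Q(\theta_0)$, every best fit has $\theta=\theta_0$.

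The model is *tilted* if $(\theta,\kappa)$ ranges over a product set and

$$\ell_{\theta,\kappa}(x,y,w)=\eta_\kappa(x,y,w)+w\,\lambda_{\theta,\kappa}(x,y).\tag{4}$$

We call $\eta_\kappa$ the *base*. The model is *locally tilted* if (4) holds near every parameter value after a change of coordinates that leaves $\theta$ fixed.

Our converse results concern *regular* models, meaning those with the following properties. Here $Q_\psi$ is (1) with design $k_\psi$, and dots denote parameter derivatives.

- The parameter space is open in a Euclidean space and $\ell_\psi$ is smooth in $\psi$. Near each $\psi$, its first three derivatives are bounded by a function in $L_2(Q_\psi)$.
- The score has mean zero given $x$, and $I(\psi)=Q_\psi\dot\ell\dot\ell^{\top}=-Q_\psi\ddot\ell$ is smooth and nonsingular.
- $Q_\psi\|q_{\psi'}(\cdot\mid x)-q_\psi(\cdot\mid x)\|_1\to0$ only if $\psi'\to\psi$.

**Theorem 1.**

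(a) *A tilted model is design robust. Indeed, for every $Q\in\mathcal Q(\theta_0)$ and every $(\theta,\kappa)$,*

$$E_Q(\ell_{\theta_0,\kappa}-\ell_{\theta,\kappa}\mid x)=\frac{c_Q(x)}{c_{\theta_0,\kappa}(x)}\,\mathrm{KL}\{q_{\theta_0,\kappa}(\cdot\mid x),q_{\theta,\kappa}(\cdot\mid x)\}.\tag{5}$$

(b) *A regular design robust model is locally tilted.*

(c) *Suppose $p_\theta(y\mid x)=\exp\{\theta^\top T(x,y)-A(\theta,x)\}$ with $\theta$ in an open set. Then a locally tilted model is design robust. Hence a regular model is design robust if and only if it is locally tilted.*

Part (c) covers normal, logistic and Poisson regression.

### 2.1 Linear Regression Population Model

Let $y\mid x\sim N(x^\top\beta,\sigma_y^2)$, where $x$ contains an intercept. LS take $\log\pi\mid x,y\sim N(\kappa_yy+x^\top\kappa_x,\sigma_\pi^2)$. Completing the square shows that their sample density of $(y,\log\pi)$ is

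$$N(y\mid x^\top\beta+\kappa_y\sigma_y^2,\ \sigma_y^2)\times N(\log\pi\mid\kappa_yy+x^\top\kappa_x+\sigma_\pi^2,\ \sigma_\pi^2).$$

Only the intercept is corrected, so the maximum likelihood slopes are exactly the *unweighted* least squares slopes.

For example, let $y$ be standard normal and independent of a binary covariate. Double the inclusion probability when the covariate is 1 and $y>0$. The fitted slope converges to about $0.27$, while the true slope is 0. The simulations of LS do not reveal this bias, because their designs shift only the intercept.

The next result shows that a richer mean function cannot repair the lognormal model, and identifies the distribution that should replace it.

**Theorem 2.** *Consider the weight model $\log\pi=h_\psi(x,y)-\log u$, where $u$ is independent of $y$ given $x$ and has a positive density $f_\psi(u\mid x)$ on $(0,\infty)$. Let $h$ and $f$ be continuously differentiable in $\psi$ and $(\psi,u)$, respectively.*

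(a) *Whatever the population model, if the joint model is regular and design robust, then for each $\psi$ the density $f_\psi(\cdot\mid x)$ is gamma on a set of $x$ of positive probability. In particular, no regular lognormal model is design robust.*

(b) *For normal linear regression, let $u\sim\mathrm{gamma}(\alpha+1,1)$ with $\alpha>0$. Let $h$ range over all quadratic forms in $(x,y)$ for which $M(x)=E_\theta(e^h\mid x)$ is finite. The resulting likelihood,*

$$q(y,w\mid x)=\frac{p_\theta(y\mid x)\,e^{(\alpha+1)h}}{M(x)}\cdot\frac{w^{\alpha-1}\exp(-we^{h})}{\Gamma(\alpha)},\tag{6}$$

*is design robust. A best fit exists if $x$ is bounded, $Q(y^2+|\log w|)<\infty$, and $\log w$ is not almost surely a quadratic form.*

The factor $M$ is a Gaussian integral, so (6) has a closed form. Morikawa et al. (2026) use a gamma weight model with log link in an application. Theorem 2 identifies the regressors that make such a model robust.

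### 2.2 Other Population Models

Tilted models exist for every population model. Take $B(x,y)>0$ such that $Z_\theta(x)=\int B^{1/(\alpha+1)}p_\theta^{\alpha/(\alpha+1)}d\mu$ is finite, as it is for any conditional density $B$. Set

$$q_\theta=\frac{B\,w^{\alpha-1}e^{-wr_\theta}}{\Gamma(\alpha)},\qquad r_\theta=Z_\theta^{1/\alpha}\,(B/p_\theta)^{1/(\alpha+1)}.\tag{7}$$

Then $\int Br_\theta^{-\alpha}d\mu=1$ and $Br_\theta^{-\alpha-1}\propto p_\theta$ for each $x$. So (7) is a density satisfying (3) and (4).

With bounded weights, *any* base can be tilted. Let $\nu$ be carried by $[1,\gamma]$ and suppose $\int e^\eta d\nu<\infty$ for each $(x,y)$. The function

$$\Psi(\lambda)=\log\int w\,e^{\eta+w\lambda}\,\nu(dw)$$

has derivative $m=\Psi'(\lambda)\in[1,\gamma]$. Equation (3) therefore forces

$$\lambda_{\theta,\eta}(x,y)=\Psi^{-1}\{\log c(x)+\log p_\theta(y\mid x)\}.\tag{8}$$

Fix $x$, and let $W_y(z)$ be the mass $\int e^{\eta+w\lambda}d\nu$ at $\lambda=\Psi^{-1}(\log z)$. Then $W_y(0+)=0$ and $W_y'=1/m\in[1/\gamma,1]$. Hence the normalization

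$$\int W_y\{c\,p_\theta(y\mid x)\}\,\mu(dy)=1\tag{9}$$

has a unique solution $c=c(x)\in[1,\gamma]$. Each base thus defines exactly one tilted family $q_{\theta,\eta}$. In that family, $m(x,y)$ is the population mean of $w$ given $(x,y)$.

## 3. Posterior Calibration and Efficiency

### 3.1 Set-up

We now take $\nu$ to be Lebesgue measure on $[1,\gamma]$, place a prior $\Pi$ on $(\theta,\eta)$, and form the ordinary posterior

$$\Pi(d\theta,d\eta\mid\text{data})\propto\prod_{i=1}^n q_{\theta,\eta}(y_i,w_i\mid x_i)\,\Pi(d\theta,d\eta).$$

The *histogram model* uses the bases

$$\eta(x,y,w)=w^2\phi(x,y),\tag{10}$$

where $\phi$ is constant on each of $k_n$ cells. The cells form the product of a partition of the covariate space and a partition of the response space. The cell values have independent uniform priors on $[-R_n,R_n]$. We require that $R_n\to\infty$ and $k_n+R_n=O(n^{1/10})$, and that for every $T$ the cells meeting $\{|y|\le T\}$ have maximal diameter tending to zero.

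Write $s=\partial_\theta\log p_\theta$, evaluated at the true value $\theta_0$. For a function $m(x,y)$ with values in $[1,\gamma]$, define

$$a[m]=\frac{s-b}{m},\qquad b(x)=\frac{E_{\theta_0}(s/m\mid x)}{E_{\theta_0}(1/m\mid x)}.\tag{11}$$

We use two benchmarks. The first is the asymptotic covariance of the weighted likelihood estimator, at which the pseudo posterior is centered (Williams and Savitsky, 2021):

$$\Sigma_Q=A_Q^{-1}\,Q(w^2ss^\top)\,A_Q^{-1},\qquad A_Q=Q(wss^\top).$$

The second is the efficient information when the design and the population size are unknown (Morikawa et al., 2025; Morikawa et al., 2026, Proposition 2):

$$I_Q=Q(w\,m_Q\,a[m_Q]\,a[m_Q]^\top),\qquad m_Q(x,y)=\int w\,K(dw\mid x,y).$$

### 3.2 Main Result

We impose three conditions on the population model and prior, and two on the sampling.

**(A1)** (Parameter space and prior) $\Theta$ is compact and convex, and $\theta_0$ lies in a compact subset $\Theta_0$ of its interior. Under the prior, $\theta$ is independent of $\eta$ and has a fixed continuous positive density.

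**(A2)** (Smooth population model) The covariate space is compact and the response space is closed, both in Euclidean spaces, and $\mu$ is a probability measure. The function $\log p_\theta$ is three times continuously differentiable in $\theta$. It and its gradient are continuous in $(\theta,x,y)$. It and its first three derivatives are bounded in norm by $F(y)\ge1$, where $\int F^j\sup_{\theta,x}p_\theta\,d\mu<\infty$ for every $j$.

**(A3)** (Information) $I_0=\int E_{\theta_0}(ss^\top\mid x)\,dG$ is nonsingular for each $\theta_0\in\Theta_0$.

**(A4)** (Bounded weights) $w\in[1,\gamma]$ for a known $\gamma>1$.

**(A5)** (Poisson sampling) In a population of size $N$, units are included independently with probabilities $\tau_N/w_i$, for constants $\tau_N\in(0,1]$.

Condition (A2) holds for normal, logistic, probit and Poisson regression with bounded covariates, including a fixed spline basis. Under (A5), the sampled units are independent draws from $Q$ given the sample size $n$, whatever the sampling fraction. We condition on $n$.

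Apart from (A4), the design is an arbitrary measurable kernel. The weights may be discrete, or a deterministic and highly irregular function of $(x,y)$. Below, "uniformly" means uniformly over $\theta_0\in\Theta_0$ and all such designs.

**Theorem 3.** *Assume (A1)–(A5).*

(a) *(Root-$n$ contraction.) Let $\eta_\kappa$ be bounded bases, Lipschitz in supremum norm over a bounded Euclidean set of $\kappa$. For any prior on $\kappa$ and any $M_n\to\infty$, we have $\Pi(|\theta-\theta_0|>M_n/\sqrt n\mid\text{data})\to0$ in probability, uniformly.*

*For the histogram model, let $\hat\theta_n$ be the vector of marginal posterior medians. There are nonrandom matrices $J_n=J_n(\theta_0,K)$, with eigenvalues uniformly bounded away from $0$ and $\infty$, such that the following hold.*

(b) *(Calibration.) Uniformly,*

$$\big\|\Pi(\theta\in\cdot\mid\text{data})-N(\hat\theta_n,J_n^{-1}/n)\big\|_{TV}\overset{P}{\to}0,\qquad \sqrt n\,J_n^{1/2}(\hat\theta_n-\theta_0)\rightsquigarrow N(0,\mathbf I).$$

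*In particular, for $v\ne0$, the equal-tailed credible interval $C_n$ of level $1-\varepsilon$ for $v^\top\theta$ satisfies*

$$\sup_{\theta_0,K}\big|\Pr(v^\top\theta_0\in C_n)-(1-\varepsilon)\big|\to0.$$

(c) *(Comparison with the pseudo posterior.) Uniformly, $J_n^{-1}\preceq\Sigma_Q+o(1)\mathbf I$.*

(d) *(Efficiency.) For every fixed $\theta_0$ and $K$, $J_n\to I_Q$.*

The proof shows that the score of a tilted model is $wa$, with $a=a[m]$. This has the form of the estimating function of Morikawa et al. (2026). Letting $m$ move with $\theta$ through (8) makes it the gradient of a normalized likelihood.

Coverage then depends on the difference between the variance of the score and the curvature of the log likelihood, which equals $Q\{w(w-m)aa^\top\}$. The derivative of the expected log likelihood in the direction $w^2\phi$ is $Q\{w(w-m)\phi\}$. Thus each entry of the calibration error is a directional derivative of the expected log likelihood, and fitting $\phi$ removes it. The argument requires only that the *model's* score be nearly constant on cells, which is why the design needs no smoothness.

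### 3.3 Necessity of a Growing Dimension

At a best fit to $Q$, let $J=-Q\ddot\ell$ and $V=Q\dot\ell\dot\ell^\top$, with derivatives taken in all of $\psi$. Under the conditions of Kleijn and van der Vaart (2012), the asymptotic posterior covariance is $J^{-1}/n$, while the posterior center has covariance $J^{-1}VJ^{-1}/n$. Call a model *calibrated* if the $\theta$ blocks of these matrices agree under every design for which they are defined.

**Theorem 4.** *Let the population model be $\operatorname{logit}\Pr(y=1\mid x)=\theta^\top x$, where some covariate is not confined to a finite set. Let $\nu$ be carried by $[1,\gamma]$ and not by a single point. Then no regular joint model is both design robust and calibrated.*

## 4. Discussion

The properties that LS sought can all be attained within their framework, provided that $\theta$ enters the log likelihood only through a term linear in the weight. This structure gives robustness, and a flexible term in $w^2$ then gives coverage and efficiency.

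In Theorem 3, $\theta$ is independent of the base under the prior, so it is generally dependent on the design. This agrees with the lesson of Robins and Ritov (1997) for missing data, that uniform guarantees require a prior linking the outcome and selection models.

The results have limits. The population model is assumed correct, so design robustness differs from consistency for a census parameter. Theorem 3 assumes bounded weights and independent inclusions; weights alone cannot reveal the variance due to clustering. The histogram prior depends on $n$, and we have not optimized the exponent $1/10$. We have not studied finite sample performance.

## Supplementary Material

### S1. Proofs of Theorems 1 and 2

The first lemma is a tangent space calculation of a standard kind.

**Lemma 5.** *In a regular model, fix $\psi=(\theta,\kappa)$ and let $E$ denote expectation under $Q_\psi$. For bounded $f(x,y,w)$ put*

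$$g_0=f-\frac{E(wf\mid x,y)}{E(w\mid x,y)},\qquad g=g_0-Eg_0,\qquad dQ_t=(1+tg)\,dQ_\psi.$$

(i) *For small $|t|$, $Q_t$ belongs to $\mathcal Q(\theta)$ and has a unique best fit $\psi(t)$, with $\psi(0)=\psi$ and $\psi'(0)=I(\psi)^{-1}E(g\dot\ell)$.*

(ii) *If $\varphi$ is integrable, $E\varphi=0$, and $E(g\varphi)=0$ for all such $g$, then $\varphi/w$ is almost surely a function of $(x,y)$.*

*Proof.* The function $g$ is bounded and $E(wg_0\mid x,y)=0$. So the $(x,y)$ marginals of $w\,dQ_t$ and $w\,dQ_\psi$ are proportional, and $Q_t\in\mathcal Q(\theta)$. The implicit function theorem gives a root $\psi(t)$ of $Q_t\dot\ell=0$ with the stated derivative. On a small fixed ball about $\psi$, the expected log likelihood is strictly concave for small $|t|$.

The conditional density $q_t$ of $Q_t$ is $q_\psi\{1+O(t)\}$. Any $\tilde\psi$ that fits $Q_t$ at least as well as $\psi$ satisfies

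$$Q_t\,\mathrm{KL}(q_t,q_{\tilde\psi})\le Q_t\,\mathrm{KL}(q_t,q_\psi)=O(t).$$

By Pinsker's inequality and regularity, $\tilde\psi$ lies in the ball when $|t|$ is small. This proves (i).

For (ii), put $\tilde a=E(\varphi\mid x,y)/E(w\mid x,y)$. Then $0=E(g_0\varphi)=E\{f(\varphi-w\tilde a)\}$ for every bounded $f$. ∎

*Proof of Theorem 1.* (a) The difference $\ell_{\theta_0,\kappa}-\ell_{\theta,\kappa}$ is $w$ times a function of $(x,y)$. Applying (2) to both $Q$ and $q_{\theta_0,\kappa}$ gives (5). By (3), $q_{\theta,\kappa}$ determines $p_\theta$. So if $\theta\ne\theta_0$, the right side of (5) is positive with positive probability.

(b) Design robustness forces the $\theta$ block of $\psi'(0)$ in Lemma 5 to vanish. By Lemma 5(ii), at every $\psi$,

$$\text{the }\theta\text{ block of }I(\psi)^{-1}\dot\ell_\psi\text{ is }w\text{ times a function of }(x,y).\tag{12}$$

Let $Y(\psi)$ be the first $d$ columns of $I^{-1}$, multiplied on the right by $\{(I^{-1})_{\theta\theta}\}^{-1}$. Its top block is the identity, and $Y^\top\dot\ell/w$ is free of $w$.

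Fix $(\theta^\circ,\kappa^\circ)$. For nearby $(\theta,\kappa)$, solve

$$\frac{d\psi_t}{dt}=Y(\psi_t)(\theta-\theta^\circ),\qquad\psi_0=(\theta^\circ,\kappa),\qquad 0\le t\le1.$$

Then $\psi_1=(\theta,\chi(\theta,\kappa))$, where $\chi$ is smooth and $\chi(\theta^\circ,\kappa)=\kappa$. Hence $(\theta,\kappa)\mapsto\psi_1$ is a local change of coordinates. Moreover,

$$\ell_{\psi_1}-\ell_{\theta^\circ,\kappa}=\int_0^1(\theta-\theta^\circ)^\top Y(\psi_t)^\top\dot\ell_{\psi_t}\,dt.$$

By Fubini's theorem, the right side is almost everywhere $w$ times a function of $(x,y)$. By continuity, one null set serves for all parameter values. This is (4) with $\eta_\kappa=\ell_{\theta^\circ,\kappa}$.

(c) Let $Q\in\mathcal Q(\theta_0)$ and $\theta\ne\theta_0$. In local tilted coordinates, keep $\kappa$ fixed and move to $\theta'=\theta+t(\theta_0-\theta)$ for a small $t\in(0,1)$. Mark the corresponding quantities with primes.

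The left side of (3) is strictly increasing in $\lambda$, so $\lambda'-\lambda$ has the sign of $p_{\theta'}/p_\theta-c/c'$. For fixed $x$, the ratio $p_{\theta_0}/p_{\theta'}$ is a positive multiple of $(p_{\theta'}/p_\theta)^{(1-t)/t}$. Let $C(x)>0$ be the value of this increasing function at $p_{\theta'}/p_\theta=c/c'$. Then, for every $y$,

$$(\lambda'-\lambda)\,p_{\theta_0}\ge C(x)(\lambda'-\lambda)\,p_{\theta'}.$$

Integrating and using (2) gives

$$E_Q(\ell_{\theta',\kappa}-\ell_{\theta,\kappa}\mid x)\ge C(x)\,\frac{c_Q(x)}{c'(x)}\,\mathrm{KL}(q',q).$$

The right side is nonnegative, and positive with positive probability. So $(\theta,\kappa)$ is not a best fit. ∎

*Proof of Theorem 2.* (a) By (12), the first coordinate of $I^{-1}\dot\ell$ equals $w\tilde a(x,y)$. It has positive variance and mean zero given $x$. So $\tilde a(x,\cdot)$ takes both signs with positive measure, on a set of $x$ of positive probability. Fix such an $x$.

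Up to terms free of $w$, the log likelihood is $\log f_\psi(we^{h_\psi}\mid x)-\log w$. Put $u=we^h$ and $\zeta(u)=u\,\partial_u\log f_\psi(u\mid x)$. By the chain rule there are functions $A_1,A_2,A_3$ such that

$$A_1(y)+A_2(y)\zeta(u)+A_3(u)=u\,e^{-h(x,y)}\tilde a(x,y)$$

for almost every $y$ and, by continuity, all $u>0$. Subtract this identity at two values of $y$ where $\tilde a$ has opposite signs. The right side becomes a nonconstant linear function of $u$, so $\zeta$ is affine. Thus $f_\psi(u\mid x)\propto u^{c_1}e^{c_2u}$, which is a gamma density.

(b) The likelihood (6) is (7) with $B=p_\theta e^{(\alpha+1)h}/M$ and $r_\theta=e^h$. The logarithms of the Gaussian integrals $M$ and $Z_\theta$ are quadratic in $x$. So $h\leftrightarrow\log B$ is a bijection between open sets of quadratic forms, smooth jointly with $(\theta,\alpha)$. The model is therefore locally tilted, and Theorem 1(c) applies.

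For existence, note that (6) factors into a normal linear regression $\tilde p=p_\theta e^h/M$ for $y$ and a gamma regression for $w$. We maximize the two factors separately. Write $h=h_1+\log\alpha$ and $z=h_1+\log w$. Then $h_1$ should maximize $Q(z-e^z)$.

This criterion is concave and upper semicontinuous in $h_1$. By (2), it is finite exactly on the open set where $p_{\theta_0}e^{h_1}$ is integrable in $y$. Since $z-e^z\le-|z|$, it is coercive modulo forms that vanish almost surely. So it has an interior maximizer. The maximum is below $-1$ because $z$ is not almost surely zero, and Stirling's formula then shows that the optimal $\alpha$ is finite and positive.

The score equations for $h_1$ say that $we^{h_1}dQ$ is a probability measure with the same first and second moments of $(x,y)$ as $Q$. By (2), under this measure $y\mid x$ follows the normal linear regression proportional to $p_{\theta_0}e^{h_1}$. That regression is therefore the best $\tilde p$ for $Q$. The two separate maximizers thus correspond to a point of the model with $\theta=\theta_0$. ∎

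### S2. Enabling Lemmas for Theorem 3

We assume (A1)–(A5) and argue along an arbitrary sequence of true values $(\theta_0,K)$, which yields uniformity. Constants $C$ do not depend on $n$, $\theta_0$, $K$ or $\eta$. The norm $\|\cdot\|$ is that of $L_2(Q)$. For functions of $(x,y)$ it is equivalent to the population $L_2$ norm, and each moment $QF^j$ is uniformly bounded.

Write $m_\eta$ for the function $m$ of Section 2.2 at $(\theta_0,\eta)$, and put $a_\eta=a[m_\eta]$, so that $|a_\eta|\le CF$. In Sections S2 and S3, dots denote derivatives in $\theta$.

**Lemma 6.** *Let $\eta$ be bounded and $\|g\|_\infty\le1$. The derivatives of $\lambda_{\theta,\eta+tg}$ in $(\theta,t)$ of orders one to three are bounded by $CF^3$. With primes denoting derivatives in $t$, $|\lambda'|+|m'|\le C$. At $(\theta_0,\eta)$ we have $\dot\ell=wa_\eta$ and*

$$Q(wa_\eta)=0,\qquad J_\eta:=-Q\ddot\ell=Q(wm_\eta a_\eta a_\eta^\top)\succeq I_0/\gamma,\tag{13}$$

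$$-Q\ell''\ge\gamma^{-3}\|m'\|^2,\tag{14}$$

$$Q\ell'=Q\{w(w-m_\eta)\phi\}\quad\text{if }g=w^2\phi(x,y).\tag{15}$$

*Proof.* Let $E_k$ denote expectation over $w$ under the model's design, whose density is proportional to $we^{\eta+tg+w\lambda}$. The derivatives of $\Psi$ in $(t,\lambda)$ are joint cumulants of the bounded variables $g$ and $w$, and $\partial_\lambda\Psi\ge1$. So the inverse in (8) has bounded derivatives of orders one to three, in $t$ and in its argument. The derivatives of $E_k(1/w)$ in $(t,\lambda)$ are also bounded.

With $z=\log c\in[0,\log\gamma]$, equation (9) reads

$$e^z\int p_\theta\,E_k(1/w)\,d\mu=1.$$

By (A2), the left side has bounded derivatives up to order three in $(\theta,t,z)$. Its derivative in $z$ is $e^zE_\theta(1/m\mid x)\ge1/\gamma$. Hence the solution $z(\theta,t)$ has bounded derivatives up to order three. The chain rule in (8) gives the stated bounds, and with (A2) these justify differentiation under the integrals below.

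Differentiating (8) gives $m\dot\lambda=s+\dot z$. Differentiating $\int q=1$ gives $E_{\theta_0}(\dot\lambda\mid x)=0$. So $\dot z=-b$, $\dot\lambda=a_\eta$ and $Q(wa_\eta)=0$.

Let $E_q$ denote expectation under $q_{\theta_0,\eta}$. By (2),

$$E_Q(wf\mid x)=(c_Q/c)\,E_q(wf\mid x)\quad\text{for }f=f(x,y).\tag{16}$$

Both $\ddot\ell=w\ddot\lambda$ and $\ell''=w\lambda''$ have this form. The information identity under $q$ therefore gives

$$-E_Q(\ddot\ell\mid x)=c_QE_{\theta_0}(m_\eta a_\eta a_\eta^\top\mid x),\qquad -E_Q(\ell''\mid x)=c_QE_{\theta_0}\{E_k(\ell'^2/w)\mid x\}.$$

The first identity proves (13), because $m_\eta a_\eta a_\eta^\top\succeq(s-b)(s-b)^\top/\gamma$ and $E_{\theta_0}(s\mid x)=0$. The second proves (14), because $m'=\mathrm{Cov}_k(w,\ell')$ and so $m'^2\le\gamma^2E_k\ell'^2$.

If $g=w^2\phi$, then $0=E_q(\ell'\mid x)=cE_{\theta_0}(m_\eta\phi+\lambda'\mid x)$. Hence $Q(w\lambda')=-Q(wm_\eta\phi)$, which proves (15). ∎

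Let $H_n$ be the compact convex set of histogram bases, and put $L(\eta)=Q\ell_{\theta_0,\eta}$. By (14), $L$ is concave. Let $\eta^*$ maximize it over $H_n$, and write $m^*$, $a^*$ and $J_n$ for $m_\eta$, $a_\eta$ and $J_\eta$ at $\eta^*$.

**Lemma 7.** *For $\eta\in H_n$ and $\Delta=L(\eta^*)-L(\eta)$,*

$$\|m_\eta-m^*\|\le C\sqrt{\Delta\log n}+CR_n/n.$$

*For any functions $m_1,m_2$ with values in $[1,\gamma]$, $\|a[m_1]-a[m_2]\|\le C\|m_1-m_2\|^{1/2}$.*

*Proof.* Along $\eta_t=\eta^*+t(\eta-\eta^*)$, the derivative of $L$ at $t=0$ is nonpositive. Taylor's formula and (14) give

$$\int_0^1(1-t)\|m_t'\|^2dt\le\gamma^3\Delta.$$

By Cauchy–Schwarz, $\int_0^{1-1/n}\|m_t'\|\,dt\le(\gamma^3\Delta\log n)^{1/2}$. On the remaining interval use $|m_t'|\le CR_n$.

For the second claim, (11) gives

$$|a[m_1]-a[m_2]|\le CF|m_1-m_2|+CE_{\theta_0}(F|m_1-m_2|\mid x).$$

Now use Jensen's inequality and $\|F(m_1-m_2)\|^2\le\gamma\|F^2\|\,\|m_1-m_2\|$. ∎

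Call a sequence $f_n(x,y)$ *nearly stepwise* if $|f_n|\le CF^2$ and, for each $T$, on the cells meeting $\{|y|\le T\}$ the $f_n$ are eventually uniformly bounded and their largest oscillation within a cell tends to zero.

**Lemma 8.** *If $f_n$ is nearly stepwise, then $Q\{w(w-m^*)f_n\}\to0$. The function $m^*$ and the entries of $a^*a^{*\top}$ and $a^*s^\top$ are nearly stepwise.*

*Proof.* Write $R=R_n$, and let $n$ be large enough that $1/R\le\gamma-1$. We first show that

$$L(\eta^*)-L(0)\le C\log R.\tag{17}$$

At fixed $(x,y)$ we have $\ell_{\theta_0,\eta^*}=w\,z(w)$, where $z(w)=w\phi^*+\lambda$ is $R$-Lipschitz. If $z(w_0)\ge1$, then $\ell\ge z(w_0)-1$ on a subinterval of $[1,\gamma]$ of length $1/R$. By (3), $\gamma p_{\theta_0}\ge e^{z(w_0)-1}/R$. Hence $\ell\le\gamma\{1+\log(\gamma R)+F\}$ for every $w\in[1,\gamma]$. Also $|\ell_{\theta_0,0}|\le CF$ by (8). This proves (17).

Let $\phi$ be constant on cells with $\|\phi\|_\infty\le1$, so that $\pm Rw^2\phi\in H_n$. Write $DL$ for the derivative of $L$ at $\eta^*$. Optimality and then concavity give

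$$DL[\pm Rw^2\phi]\le DL[\eta^*]\le L(\eta^*)-L(0).$$

By (15) and (17), every $\phi$ that is constant on cells therefore satisfies

$$|Q\{w(w-m^*)\phi\}|\le C\|\phi\|_\infty\,R^{-1}\log R.\tag{18}$$

Given a nearly stepwise $f_n$ and $T$, let $\phi$ equal a value of $f_n$ on each cell meeting $\{|y|\le T\}$, and zero on the other cells. Then $\|\phi\|_\infty$ stays bounded, and

$$Q|f_n-\phi|\le o(1)+C\int_{|y|>T}F^2\sup_{\theta,x}p_\theta\,d\mu.$$

Apply (18), let $n\to\infty$, and then let $T\to\infty$. This proves the first claim.

For the second, let $x$ and $x'$ lie in the same covariate cell. The functions $W_y$ in (9) are the same at both points and have slopes in $[1/\gamma,1]$. Consequently

$$|c(x)-c(x')|\le\gamma^2\|p_{\theta_0}(\cdot\mid x)-p_{\theta_0}(\cdot\mid x')\|_1,$$

and the right side tends to zero uniformly by (A2).

On each cell, $m^*=\Psi'\circ\Psi^{-1}(\log c+\log p_{\theta_0})$ for a single function $\Psi$. The map $\Psi'\circ\Psi^{-1}$ has derivative $\Psi''/\Psi'\in[0,\gamma^2]$, however large $R$ is. So $m^*$ is nearly stepwise, and by continuity so is $s$.

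Splitting the two integrals in (11) at $|y|=T$, and bounding the tails by (A2), shows that the oscillation of $b$ on covariate cells tends to zero. The claims for $a^*a^{*\top}$ and $a^*s^\top$ follow. ∎

Let $\mathbb P_n$ be the empirical measure and $\mathbb G_n=\sqrt n(\mathbb P_n-Q)$. Let $H$ denote either $H_n$ or the family of bases in Theorem 3(a), for which we set $k_n=1$. Bases are compared in supremum norm.

**Lemma 9.** *Let functions $f_t$ be indexed by a subset of $\Theta\times H$ and be Lipschitz in $t$ with constant $CF^3$. If $\|f_t\|\le\sigma$ and $|f_t|\le UF^3$ with $U\ge1$, then*

$$\sup_t|\mathbb G_nf_t|=O_P\big(\sigma\sqrt{k_n\log n}+Uk_nn^{-2/5}\big).$$

*Proof.* The index set has an $n^{-2}$-net with log cardinality $O(k_n\log n)$. Passing to the net costs $O_P(n^{-3/2})$. Multiply each function by the indicator of $\{F^3\le n^{1/20}\}$. Since $F$ has bounded moments of every order, this changes no observed value with probability tending to one, and it changes each mean by $O(U/n)$. Bernstein's inequality and a union bound give

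$$O_P\big(\sigma\sqrt{k_n\log n}+Un^{1/20-1/2}k_n\log n\big)$$

for the truncated net. ∎

### S3. Proof of Theorem 3

*Step 1: the posterior given the base.* Put

$$D_\eta(u)=n\mathbb P_n(\ell_{\theta_0+u/\sqrt n,\eta}-\ell_{\theta_0,\eta}),\qquad S_\eta=\sqrt n\,\mathbb P_n(wa_\eta)=\mathbb G_n(wa_\eta).$$

Given $\eta$, the posterior density of $u=\sqrt n(\theta-\theta_0)$ is proportional to $e^{D_\eta(u)}$ times the prior density.

Equation (3) and $c\ge1$ give $\|p_{\theta_0}-p_\theta\|_1\le2\gamma\|q_{\theta_0,\eta}-q_{\theta,\eta}\|_1$ at each $x$. By (5) and Pinsker's inequality,

$$Q(\ell_{\theta_0,\eta}-\ell_{\theta,\eta})\ge\frac1{8\gamma^3}\int\|p_{\theta_0}(\cdot\mid x)-p_\theta(\cdot\mid x)\|_1^2\,dG.\tag{19}$$

By identification and compactness, the right side is bounded away from zero when $|\theta-\theta_0|$ is.

By Lemma 9, the empirical means of $\ell_{\theta,\eta}-\ell_{\theta_0,\eta}$ and $\ddot\ell_{\theta,\eta}$ differ from their expectations by $o_P(1)$, uniformly on $\Theta\times H$. Lemma 6 gives $-Q\ddot\ell_{\theta,\eta}=J_\eta+O(|\theta-\theta_0|)$. So there are $\epsilon,\delta>0$ such that, with probability tending to one, for all $\eta\in H$,

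$$D_\eta(u)\le\begin{cases}|S_\eta||u|-\delta|u|^2,&|u|\le\epsilon\sqrt n,\\-\delta n,&|u|>\epsilon\sqrt n.\end{cases}\tag{20}$$

Also, uniformly in $\eta$ and in bounded $u$,

$$D_\eta(u)=u^\top S_\eta-\tfrac12u^\top J_\eta u+o_P(1).\tag{21}$$

*Step 2: part (a).* Suppose a class is indexed by a bounded Euclidean set, with envelope and Lipschitz constant $\bar F$. Then $E\sup|\mathbb G_nf|\le C\|\bar F\|$ (van der Vaart, 1998, Example 19.7 and Corollary 19.35). Hence $\sup_\eta|S_\eta|=O_P(1)$.

By (21), the integral of $e^{D_\eta}$ over the unit ball is bounded away from zero in probability, uniformly in $\eta$. By (20), the integral over $|u|>M_n$ tends to zero in probability, uniformly in $\eta$. Averaging the conditional posteriors over $\eta$ proves (a).

*Step 3: concentration of the base.* From now on $H=H_n$. By (8), $|\ell_{\theta,\eta}|\le CR_nF$. Lemma 9 gives

$$\sup_{\theta,\eta}|(\mathbb P_n-Q)\ell_{\theta,\eta}|=O_P(n^{-7/20}\sqrt{\log n})=o_P(n^{-1/3}).$$

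The ball of radius $1/n$ about $(\theta_0,\eta^*)$ has prior mass at least $e^{-Ck_n\log n}$, and on it $Q\ell_{\theta,\eta}\ge L(\eta^*)-C/n$. By (19), $Q\ell_{\theta,\eta}\le L(\eta)$ for all $\theta$. Define

$$H_n^*=\{\eta\in H_n:L(\eta^*)-L(\eta)\le n^{-1/3}\}.$$

With probability tending to one, the posterior mass outside $H_n^*$ is at most $\exp(-n^{2/3}/2+Ck_n\log n)$, which tends to zero.

*Step 4: normality.* On $H_n^*$, Lemma 7 gives

$$\|m_\eta-m^*\|\le Cn^{-1/6}(\log n)^{1/2},\qquad\|a_\eta-a^*\|\le Cn^{-1/12}(\log n)^{1/4}.$$

So $J_\eta-J_n\to0$ uniformly on $H_n^*$. Since $\sqrt{k_n}=O(n^{1/20})$, Lemma 9 also gives

$$\sup_{\eta\in H_n^*}|S_\eta-S_{\eta^*}|=O_P\{n^{-1/30}(\log n)^{3/4}\}=o_P(1).$$

Because $\eta^*$ is nonrandom, $S_{\eta^*}=O_P(1)$. By (20) and (21), the conditional posterior of $u$ is within $o_P(1)$ in total variation of $N(J_n^{-1}S_{\eta^*},J_n^{-1})$, uniformly over $\eta\in H_n^*$. By Step 3, so is the marginal posterior. In particular,

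$$\sqrt n(\hat\theta_n-\theta_0)=J_n^{-1}S_{\eta^*}+o_P(1).$$

*Step 5: part (b).* The covariance of $S_{\eta^*}$ is $V_n=Q(w^2a^*a^{*\top})$. By (13) and Lemma 8,

$$V_n-J_n=Q\{w(w-m^*)a^*a^{*\top}\}\to0.$$

Lyapunov's central limit theorem gives $J_n^{-1/2}S_{\eta^*}\rightsquigarrow N(0,\mathbf I)$. With Step 4, this proves both limits. It follows that $\Pi(v^\top\theta\le v^\top\theta_0\mid\text{data})$ is asymptotically uniform on $(0,1)$, which gives the coverage statement.

*Step 6: part (c).* We have $Q(wm^*a^*s^\top)=Q\{w(s-b)s^\top\}=A_Q$. By Lemma 8, $Q(w^2a^*s^\top)=A_Q+o(1)$. Therefore

$$0\preceq\mathrm{Cov}_Q(A_Q^{-1}ws-J_n^{-1}wa^*)=\Sigma_Q-J_n^{-1}+o(1).$$

*Step 7: part (d).* Fix $Q$, and let $\tilde m$ be bounded and continuous. Then $\tilde m-m^*$ is nearly stepwise. Since $Q(w^2f)=Q(wm_Qf)$ for $f=f(x,y)$, Lemma 8 gives

$$Q\{w(m_Q-m^*)(\tilde m-m^*)\}\to0.$$

Hence $\limsup Q\{w(m_Q-m^*)^2\}\le\gamma^2\,Q|m_Q-\tilde m|$. Bounded continuous functions of $(x,y)$ approximate $m_Q$ in $L_1(Q)$, so $\|m^*-m_Q\|\to0$. Lemma 7 gives $\|a^*-a[m_Q]\|\to0$, and thus $J_n\to I_Q$. ∎

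### S4. Proof of Theorem 4

Suppose that such a model exists, with $\kappa\in\mathbb R^r$. Order the covariates so that the first is not confined to a finite set. Use the local tilted coordinates from the proof of Theorem 1(b), in which $\eta_\kappa=\ell_{\theta^\circ,\kappa}$. This does not change the $\theta$ blocks of $J^{-1}$ and $J^{-1}VJ^{-1}$, because the expected score vanishes at a best fit.

Fix $\kappa$, let $\theta$ be near $\theta^\circ$, and take $Q_t$ as in Lemma 5. Its best fit is $\psi(t)=(\theta,\kappa(t))$. By (5), $Q_t\partial_\theta\ell$ vanishes at $\theta$ for all nearby nuisance values, so $J$ is block diagonal. Calibration therefore implies $Q_tD_{\psi(t)}=0$, where

$$D=\partial_{\theta_1}^2\ell+(\partial_{\theta_1}\ell)^2=w\,\partial_{\theta_1}^2\lambda+w^2a_\theta^2,\qquad a_\theta=\partial_{\theta_1}\lambda_{\theta,\kappa}.$$

Differentiate at $t=0$, using $\kappa'(0)=I_{\kappa\kappa}^{-1}E(g\,\partial_\kappa\ell)$. With $v_\theta=I_{\kappa\kappa}^{-1}E\,\partial_\kappa D$, we obtain

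$$E\{g(D+v_\theta^\top\partial_\kappa\ell)\}=0$$

for all $g$ in Lemma 5. Both $D$ and $\partial_\kappa\ell$ have mean zero. By Lemma 5(ii), $wa_\theta^2+v_\theta^\top\partial_\kappa\eta_\kappa/w$ is free of $w$. Taking its covariance with $w$ under $q_{\theta^\circ,\kappa}$, given $x$ and $y=1$, yields

$$a_\theta(x,1)^2=v_\theta^\top\xi(x)\quad\text{for almost every }x,\tag{22}$$

where $\xi(x)\in\mathbb R^r$ does not depend on $\theta$.

Choose $r+1$ points $x_j$ at which (22) holds for all rational $\theta$ near $\theta^\circ$, and whose first coordinates $x_{j1}$ are distinct, nonzero and of one sign. Some nontrivial linear combination of the functions $\theta\mapsto a_\theta(x_j,1)^2$ vanishes at those rational values.

Equations (8) and (9) extend the tilt of $\eta_\kappa$ uniquely to all $\theta\in\mathbb R^d$. By the analytic implicit function theorem, the extension is real analytic. The linear combination therefore vanishes for all $\theta$.

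On the other hand, write $p=\Pr_\theta(y=1\mid x)$ and $m_y=m(x,y)\in[1,\gamma]$. Differentiating (8) and (9) as in Lemma 6 gives

$$a_\theta(x,1)=\frac{x_1(1-p)}{p\,m_0+(1-p)\,m_1}.$$

Let $\theta_1$ tend to infinity with the common sign of the $x_{j1}$, holding the other coordinates fixed. Then $a_\theta(x_j,1)^2$ is of exact order $e^{-2\theta_1x_{j1}}$. These rates are distinct, so the $r+1$ functions are linearly independent. This is a contradiction. ∎
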